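# Chunk Guidance Needs No Curvature Condition: Matching Error Bounds for Chunk-Guided Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chunk-Guided Q-Learning (CGQ) damps the noise of single-step temporal-difference (TD) learning by pulling the critic toward a biased action-chunked critic. Its existing error bound is guaranteed to beat both ingredients only when the curvature of the Bellman operator, multiplied by the bias of the guide, is of order $1-\gamma$. We remove this condition. Under the same hypotheses, we prove a strictly smaller bound whose cross-term is of order $\beta^{3/2}$ in the guidance weight $\beta$, instead of order $\beta$. Hence, for every finite curvature and every biased guide, some weight beats the worst-case errors of both single-step and action-chunked TD learning. Matching lower bounds determine the worst-case cross-term within a factor of 40 for all parameter values, and give its exact leading constant under i.i.d. noise. Strict improvement persists if the operator is merely differentiable at its fixed point, and it can fail otherwise.

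## 1 Introduction

Single-step TD learning regresses on its own predictions, so noise from earlier backups accumulates over long horizons. Action-chunked critics shorten the chain of backups, but they evaluate open-loop behavior and can converge to the wrong value function (Li et al., 2025). CGQ (Song et al., 2026) combines the two by regularizing the single-step critic toward the chunked one with weight $\beta$.

The main theorem of Song et al. bounds the resulting error by a variance term, a bias term and a cross-term. For small $\beta$, the variance falls linearly in $\beta$ and their cross-term grows linearly. Their guarantee of improvement therefore requires
$$LD<\frac{2(1-\gamma)}{1+\gamma},\tag{1}$$
where $L$ is the curvature of the operator, $D$ is the error of the guide and $\gamma$ is the contraction factor. This is most restrictive at long horizons, which is where CGQ is meant to be used. We ask:

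> *How large is the cross-term really, and can curvature ever cancel the benefit of guidance?*

Our answer rests on one observation: a smooth contraction cannot both accumulate noise at the largest possible rate and turn that noise into bias. A bias of size $z$ forces a saving of order $z^3$ in the second moment.

We make three contributions:

- We prove a strictly smaller error bound for CGQ, which beats both endpoints without condition (1) (Theorem 4.1).
- We determine the worst-case cross-term up to universal constants, together with its exact leading constant (Theorem 4.2).
- We show that differentiability at one point suffices for strict improvement, and extend this to the expectile loss used by the algorithm (Theorem 4.4).

## 2 Preliminaries

**Problem setting.** We use the model of Song et al. (2026). Critics lie in a separable real Hilbert space $\mathcal Q$, such as $L_2$ of the dataset distribution. The operator $\mathcal T:\mathcal Q\to\mathcal Q$ is $\gamma$-Lipschitz, with $0<\gamma<1$ and fixed point $Q^*$. The guide is a fixed $Q_c\in\mathcal Q$ with $D=\|Q_c-Q^*\|>0$. We say that $\mathcal T$ has *curvature at most $L$* if it is Fréchet differentiable and
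$$\|\mathcal T(Q+v)-\mathcal TQ-\mathcal T'(Q)v\|\le \tfrac L2\|v\|^2\qquad\text{for all }Q,v.$$
An $L$-Lipschitz derivative suffices. The value $L=\infty$ means that no differentiability is assumed. For a random vector $Z$ we write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$.

**Guided TD learning.** From a deterministic $Q_0$, CGQ iterates
$$Q_{k+1}=\frac{\mathcal TQ_k+\varepsilon_k+\beta Q_c}{1+\beta},\tag{2}$$
where $\mathbb E[\varepsilon_k\mid\varepsilon_0,\dots,\varepsilon_{k-1}]=0$ and $\|\varepsilon_k\|_2\le\sigma$ for some $\sigma>0$. Its asymptotic error is
$$\mathcal E(\beta)=\limsup_{k\to\infty}\mathbb E\|Q_k-Q^*\|^2 .$$
We abbreviate
$$q=\frac{\gamma}{1+\beta},\qquad V=\frac{\sigma^2}{(1+\beta)^2-\gamma^2},\qquad B=\frac{\beta D}{1+\beta-\gamma},\qquad K=\frac{LV}{1+\beta-\gamma}.$$

**Worst-case error.** For given $\gamma,\sigma,D$, let $\mathcal R_L(\beta)$ be the supremum of $\mathcal E(\beta)$ over all spaces, operators of curvature at most $L$, guides and i.i.d. noise sequences. Single-step TD learning ($\beta=0$) has worst-case error $V_0=\sigma^2/(1-\gamma^2)$, attained by $\mathcal T=\gamma I$. The chunked critic ($\beta=\infty$) has error $D^2$.

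**The existing bound.** In this notation, Theorem 4.2 of Song et al. states that
$$\mathcal E(\beta)\le V+B^2+(1+\beta)BK,\tag{3}$$
and that, under (1), the right side has an interior minimum strictly below both $V_0$ and $D^2$.

## 3 Motivation: How Noise Turns into Bias

### 3.1 Without Smoothness, Guidance Can Hurt at Every Weight

A nonlinear operator can turn centered noise into a systematic shift. If this shift points in the direction of the guide's error, the two reinforce each other. The following elementary example shows that contraction alone does not prevent this.

**Proposition 3.1 (Worst case without smoothness).** *Let $r$ be the positive solution of*
$$r^2=\big(qr+(1-q)B\big)^2+(1-q^2)V.$$
*Then $\mathcal E(\beta)\le r^2$ for every $\gamma$-Lipschitz operator. Equality holds for all $\beta$ in the planar instance*
$$\mathcal T(s,y)=\big(\gamma\sqrt{s^2+y^2},\,0\big),\qquad Q_c=(D,0),\qquad \varepsilon_k=(0,\pm\sigma),$$
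*with independent uniform signs. If $\gamma D\ge\sqrt{V_0}$, this instance has $\mathcal E(\beta)>V_0$ for every $\beta>0$.*

### 3.2 With Smoothness, Bias Forces a Saving

Multiply the entire noise sequence by $t\in[0,1]$. The iterate then traces a curve in the Hilbert space of random critics, and this curve has speed at most $\sqrt V$. Its endpoint can lie at distance $\sqrt V$ from its start only if the curve is straight.

In the example above, at $\beta=0$, the curve is straight and its mean grows linearly in $t$. For a smooth operator, the mean grows at most quadratically. A nonzero mean at $t=1$ therefore forces the curve to bend, which brings its endpoint closer.

**Implication.** Bound (3) charges for the largest second moment and the largest mean simultaneously, although they cannot occur together.

## 4 Theoretical Analysis

### 4.1 Improvement for Every Curvature

Quantifying the bend gives our main upper bound.

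**Theorem 4.1 (Improved bound without a curvature condition).** *If $\mathcal T$ has curvature at most $L<\infty$, then for every $\beta\ge0$,*
$$\mathcal E(\beta)\le U(\beta):=V+\begin{cases}\dfrac{4\sqrt2}{3}\,B^{3/2}K^{1/2},&2B\le K,\\[2mm] B^2+BK-\dfrac{K^2}{12},&2B>K.\end{cases}$$
*This is strictly smaller than the bound (3) whenever $\beta,L>0$. For all $\gamma,\sigma,D$ and finite $L$, the function $U$ attains its minimum at some $0<\beta^*<\infty$, and*
$$U(\beta^*)<\min\Big\{\frac{\sigma^2}{1-\gamma^2},\ \|Q^*-Q_c\|^2\Big\}.$$

For small $\beta$, the variance saving is of order $\beta$ and the price of guidance is $O(\beta^{3/2})$. No finite curvature can reverse this comparison.

### 4.2 Matching Lower Bounds

The exponent $3/2$ cannot be improved. More generally, the worst-case cross-term is governed by
$$\Phi=\min\big\{BK,\ \ B^{3/2}K^{1/2},\ \ qB\sqrt V,\ \ qV\big\}.$$

**Theorem 4.2 (The worst-case cross-term).**

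*(a) For all $\gamma\in(0,1)$, $\sigma,D,\beta>0$ and $L\in(0,\infty]$,*
$$V+B^2+\frac{\Phi}{20}\ \le\ \mathcal R_L(\beta)\ \le\ V+B^2+2\Phi .$$
*The upper bound holds for all noise sequences allowed in Section 2.*

*(b) Let $0<L<\infty$. There are $C,B_0>0$, depending only on $\gamma,\sigma,L$, such that for $0<\beta\le1$ and $B\le B_0$,*
$$\Big|\mathcal R_L(\beta)-V-\frac{4\sqrt2}{3(1+q)^2}B^{3/2}K^{1/2}\Big|\le CB^{7/4}.$$
*In particular, for fixed $D$ and $\beta\to0$,*
$$\mathcal R_L(\beta)=\frac{\sigma^2}{1-\gamma^2}-\underbrace{\frac{2\sigma^2}{(1-\gamma^2)^2}\,\beta}_{\text{Variance saving}}+\underbrace{\frac{4\sigma\sqrt{2L}}{3(1-\gamma^2)^{5/2}}\,(\beta D)^{3/2}}_{\text{Cross-term}}+O(\beta^{7/4}).\tag{4}$$

Part (b) also tells us exactly what a very poor guide is worth.

**Corollary 4.3 (Value of a distant guide).** *Fix $\gamma,\sigma$ and $0<L<\infty$. As $D\to\infty$,*
$$V_0-\inf_{\beta\ge0}\mathcal R_L(\beta)\sim\frac{\sigma^4}{3(1-\gamma^2)LD^3},$$
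*and the weight $\beta=(1-\gamma^2)\sigma^2/(2LD^3)$ attains this gain asymptotically.*

### 4.3 Beyond Bounded Curvature

The CGQ algorithm regularizes with the upper-expectile loss $\ell_\tau(u)=|\tau-\mathbb I(u<0)|u^2$, where $\frac12\le\tau<1$ (Kostrikov et al., 2022). Bound (3) does not cover this loss. When $\mathcal Q$ is an $L_2$ space, minimizing $(Q-\mathcal TQ_k-\varepsilon_k)^2+\beta\ell_\tau(Q_c-Q)$ pointwise gives
$$Q_{k+1}=Q_c+p(\mathcal TQ_k+\varepsilon_k-Q_c),\qquad p(u)=\frac{u_+}{1+b}-\frac{u_-}{1+b'},\tag{5}$$
with $b=(1-\tau)\beta$ and $b'=\tau\beta$. Update (2) has the same form, with $b=b'=\beta$ and $p(u)=u/(1+\beta)$. Put $V_b=\sigma^2/((1+b)^2-\gamma^2)$.

**Theorem 4.4 (Differentiability at the fixed point suffices).** *Suppose that the contraction $\mathcal T$ is Fréchet differentiable at $Q^*$. For both (2) and (5),*
$$\mathcal E(\beta)\le V_b+o(\beta)\qquad(\beta\to0),$$
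*uniformly over the noise. For (2), some $0<\beta<\infty$ gives $\mathcal E(\beta)<\min\{V_0,D^2\}$. The same holds for (5) if $Q_c\le Q^*$ pointwise.*

By Proposition 3.1, the differentiability assumption cannot be dropped. All proofs are in Appendix A.

## 5 Q&As

**Q: Could condition (1) be removed by optimizing (3) more carefully?**

No. Put $u=B/D\in(0,1)$. Then
$$V=V_0(1-u)\frac{1+\gamma}{1+\beta+\gamma}\ge V_0(1-u)^2,\qquad K\ge\frac{LV_0(1-u)^3}{1-\gamma}.\tag{6}$$
Suppose that $LD\ge16(1-\gamma)$ and $D^2\ge4V_0$. For $u\le\frac12$ we get $BK\ge2uV_0\ge V_0-V$. For $u\ge\frac12$ we get $B^2\ge V_0$. So the bound (3) exceeds $V_0$ at every positive weight.

**Q: Do the results cover the Bellman optimality operator of a finite MDP?**

That operator is piecewise affine, so it has finite curvature only if it is affine. If optimal actions are unique, it is affine near $Q^*$ (see, e.g., Zhang and Xie, 2026). Theorem 4.4 then applies, provided that the operator is a contraction in the chosen Hilbert norm. This proviso, inherited from Song et al., is a real restriction.

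**Q: Does CGQ beat single-step TD learning on every instance?**

We do not claim this. Like Song et al., we compare with $V_0$, the worst-case error of single-step TD learning. A particular instance may have a smaller error at $\beta=0$.

## 6 Related Work

**Action chunking.** Li et al. (2025) study Q-learning over action chunks. Later analyses treat adaptive chunk selection (Gireesh et al., 2026) and hierarchical chunking (Jawaid, 2026). The closest work is Song et al. (2026), whose bound (3) is, to our knowledge, the best previously published for (2). We reuse their model and their three separate estimates: $V$ for the second moment, $B$ for the shift of the fixed point, and $K/2$ for the noise-induced bias. The trade-off between the first and third estimates is new, as are the lower bounds.

**Noisy fixed-point iteration.** Update (2) is the iteration of Halpern (1967) with a constant anchor weight. Bravo and Contreras (2024) and Shehu (2026) study its oracle complexity with decaying weights and minibatches. Noise-induced stationary bias is known for smooth iterations (Dieuleveut et al., 2020), and is known to be of larger order at nondifferentiable fixed points (Zhang et al., 2024; Zhang and Xie, 2026). That distinction underlies Section 3. Those works analyze small step sizes, whereas we bound the joint worst case of bias and second moment at a fixed noise level. Shared-noise coupling and backward iteration are standard tools (Diaconis and Freedman, 1999).

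**Shrinkage.** Hoerl and Kennard (1970) showed that some positive ridge penalty always lowers mean squared error in linear regression. Their argument compares a first-order variance saving with a second-order squared bias. Theorem 4.1 is a worst-case analogue for nonlinear contractions, where the competing term has order $3/2$.

## 7 Closing Remarks

Curvature limits how much chunk guidance helps in the worst case, but it never cancels the benefit. We determined the cross-term up to universal constants and found its exact leading constant for small weights.

Some limitations remain. The guide is fixed, the noise is conditionally centered, and the operator must contract in a Hilbert norm. The smooth lower-bound instances are infinite-dimensional, and the exact constant in Theorem 4.2(b) is proved only for i.i.d. noise. Sup-norm contractions and data-driven choices of $\beta$ are natural next steps.

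## Impact Statement

This work is a mathematical analysis of an existing algorithm. We foresee no direct societal consequences.

## A Proofs

Throughout, set
$$\xi_k=\frac{\varepsilon_k}{1+\beta},\qquad \delta=\frac{\beta(Q_c-Q^*)}{1+\beta},\qquad \kappa=\frac L\gamma .$$
The definitions give
$$\|\xi_k\|_2^2\le(1-q^2)V,\qquad \|\delta\|=(1-q)B,\qquad q\kappa V=(1-q)K.\tag{7}$$

### A.1 Proof of Proposition 3.1

Let $r_k=\|Q_k-Q^*\|_2$ and $h(a)=\big[(qa+(1-q)B)^2+(1-q^2)V\big]^{1/2}$. The noise is orthogonal to functions of the past, so (7) and the triangle inequality give $r_{k+1}\le h(r_k)$. The map $h$ is an increasing $q$-contraction of $[0,\infty)$ with fixed point $r$. Hence $\limsup r_k\le r$.

In the planar instance,
$$Q_{k+1}=\big(q\|Q_k\|+(1-q)B,\ \pm\sqrt{(1-q^2)V}\big).$$
Thus $\|Q_{k+1}\|=h(\|Q_k\|)$, and $\|Q_k\|\to r$ deterministically. For $a=\sqrt{V_0}$,
$$(1+\beta)^2\big(h(a)^2-a^2\big)=2\beta a(\gamma D-a)+\beta^2(D^2-a^2).$$
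If $\gamma D\ge a$ and $\beta>0$, this is positive. So $h(a)>a$, and therefore $r>a$. ∎

### A.2 Proof of Theorem 4.1

The first lemma covers both (2) and (5). Let $P(y)=Q_c+p(y-Q_c)$, which is $(1+b)^{-1}$-Lipschitz. Let $\bar Q$ be the fixed point of $P\circ\mathcal T$, and put $x=\bar Q-Q^*$. For $t\in[0,1]$, define $Y_0(t)=0$ and
$$\bar Q+Y_{k+1}(t)=P\big(\mathcal T(\bar Q+Y_k(t))+t\varepsilon_k\big),$$
using the same realized noise for every $t$. Then $Y_k(0)=0$. By contraction, $\|Q_k-\bar Q-Y_k(1)\|\le\gamma^k\|Q_0-\bar Q\|$, so
$$\mathcal E(\beta)=\limsup_k\|x+Y_k(1)\|_2^2.\tag{8}$$

**Lemma A.1.** *For all $k,t,t'$, we have $\|Y_k(t)-Y_k(t')\|_2\le\sqrt{V_b}\,|t-t'|$.*

*Proof.* The Lipschitz bounds on $P$ and $\mathcal T$, together with orthogonality of the noise, give
$$\|Y_{k+1}(t)-Y_{k+1}(t')\|_2^2\le\frac{\gamma^2\|Y_k(t)-Y_k(t')\|_2^2+\sigma^2(t-t')^2}{(1+b)^2}.$$
The claim follows by induction, since $\gamma^2V_b+\sigma^2=(1+b)^2V_b$. ∎

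For a Lipschitz function $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$, define
$$J(\varphi)=\int_0^1\big(\varphi'(t)-\varphi(1)\big)^2\,dt .$$

**Lemma A.2.** *Suppose that $Y(0)=0$ and that $t\mapsto Y(t)$ is $\sqrt W$-Lipschitz in $\|\cdot\|_2$. For a unit vector $n\in\mathcal Q$, let $\varphi(t)=\langle n,\mathbb EY(t)\rangle$. Then $\|Y(1)\|_2^2\le W-J(\varphi)$.*

*Proof.* A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. Hence
$$W-\|Y(1)\|_2^2\ \ge\ \int_0^1\|Y'(t)\|_2^2\,dt-\|Y(1)\|_2^2=\int_0^1\|Y'(t)-Y(1)\|_2^2\,dt.$$
The functional $Z\mapsto\langle n,\mathbb EZ\rangle$ has norm one, so the last integral is at least $J(\varphi)$. ∎

**Lemma A.3.** *Let $B,K\ge0$ be arbitrary numbers. Suppose that $\varphi$ is Lipschitz, $\varphi(0)=0$, $\varphi(t)\le Kt^2/2$ on $[0,1]$, and $z=\varphi(1)\ge0$. Then*
$$B^2+2Bz-J(\varphi)\le\begin{cases}\frac{4\sqrt2}{3}B^{3/2}K^{1/2},&2B\le K,\\ B^2+BK-K^2/12,&2B>K.\end{cases}$$
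*If $K>0$, then also $J(\varphi)\ge z^3/(3K)$.*

*Proof.* If $K=0$, then $z=0$ and the claim is immediate. Let $K>0$. For $\theta\in[0,1]$, put $\psi(t)=K\min\{t,\theta\}$ and $\bar\psi=\int_0^1\psi$. Direct integration gives
$$\int_0^1(\psi-\bar\psi)^2=K^2\Big(\frac{\theta^3}3-\frac{\theta^4}4\Big).$$
Since $\varphi(t)-zt$ vanishes at both endpoints, integration by parts gives
$$\int_0^1(\varphi'-z)(\psi-\bar\psi)=K\int_0^\theta\big(zt-\varphi(t)\big)\,dt\ \ge\ \frac{Kz\theta^2}{2}-\frac{K^2\theta^3}{6}.$$
Integrating the inequality $(\varphi'-z)^2\ge2(\varphi'-z)(\psi-\bar\psi)-(\psi-\bar\psi)^2$, we obtain
$$J(\varphi)\ge K\theta^2z-\tfrac23K^2\theta^3+\tfrac14K^2\theta^4.\tag{9}$$

If $2B\le K$, take $\theta=\sqrt{2B/K}$. The right side of (9) becomes $2Bz-\frac{4\sqrt2}3B^{3/2}K^{1/2}+B^2$, as required.

If $2B>K$, take $\theta=1$ and use $z\le K/2$:
$$2Bz-J(\varphi)\le(2B-K)z+\tfrac5{12}K^2\le BK-\tfrac1{12}K^2.$$

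Finally, taking $\theta=z/K$ in (9) gives $J(\varphi)\ge z^3/(3K)$. ∎

*Proof of Theorem 4.1.* Consider update (2), so that $V_b=V$. Define
$$G(y)=\frac{\mathcal T(\bar Q+y)-\mathcal T\bar Q}{\gamma},\qquad A=G'(0).$$
Then $G$ is 1-Lipschitz, $G(0)=0$, $\|A\|\le1$, and $\|G(y)-Ay\|\le\kappa\|y\|^2/2$. Moreover,
$$x=-qG(-x)+\delta,\qquad Y_{k+1}(t)=qG(Y_k(t))+t\xi_k.\tag{10}$$
The first identity gives $\|x\|\le B$. The second, with Lemma A.1 and (7), gives
$$\|\mathbb EY_{k+1}(t)-qA\,\mathbb EY_k(t)\|\le(1-q)Kt^2/2.\tag{11}$$
By induction, $\|\mathbb EY_k(t)\|\le Kt^2/2$.

Fix $k$ and write $\mathbb EY_k(1)=zn$ with $z\ge0$ and $\|n\|=1$. Let $\varphi(t)=\langle n,\mathbb EY_k(t)\rangle$. Lemmas A.2 and A.3 give
$$\|x+Y_k(1)\|_2^2\le B^2+2Bz+V-J(\varphi)\le U(\beta).$$
By (8), $\mathcal E(\beta)\le U(\beta)$.

We have $B^2+BK\ge2B^{3/2}K^{1/2}$ and $4\sqrt2/3<2$. So in both cases $U<V+B^2+BK$ whenever $B,K>0$, which proves the comparison with (3). Also, $BK\le\sqrt2B^{3/2}K^{1/2}$ when $2B>K$. Thus in all cases
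$$V\le U\le V+B^2+\min\{BK,\,2B^{3/2}K^{1/2}\}.\tag{12}$$

The two formulas for $U$ agree at $2B=K$, so $U$ is continuous. As $\beta\to0$, (12) gives
$$U(\beta)=V_0-\frac{2\sigma^2}{(1-\gamma^2)^2}\beta+O(\beta^{3/2}).$$
As $\beta\to\infty$, we have $V=O(\beta^{-2})$ and $K=O(\beta^{-3})$, so
$$U(\beta)=D^2-\frac{2(1-\gamma)D^2}{\beta}+O(\beta^{-2}).$$
Hence $U$ extends continuously to $[0,\infty]$ and drops strictly below each endpoint value near that endpoint. Its minimum is therefore interior and strictly below both. ∎

### A.3 Proof of Theorem 4.2

Both lower bounds use one family of instances. For $\ell>0$, let $H$ be the Huber function, given by $H(0)=0$ and $H'(r)=\min\{r/\ell,1\}$. Then $H(r)\ge r-\ell/2$, with equality for $r\ge\ell$. The gradient of $y\mapsto H(\|y\|)$ is the projection of $y/\ell$ onto the unit ball, so it is $1/\ell$-Lipschitz. Let $\mathcal Y$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$, and let $S$ be the isometry $Se_j=e_{j+1}$.

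**Lemma A.4.** *Let $\lambda,\alpha\in[0,1]$. Let $g(y)=\rho(\|y\|)\,y/\|y\|$, with $g(0)=0$ and $\rho(0)=0$, and suppose that $N(y)=(\alpha H(\|y\|),g(y))$ is 1-Lipschitz. On $\mathbb R\oplus\mathcal Y$ define*
$$\mathcal T(s,y)=\gamma\Big(\lambda s+\sqrt{1-\lambda^2}\,\alpha H(\|y\|),\ Sg(y)\Big),\qquad Q_c=(D,0),\qquad\varepsilon_k=(0,\pm\sigma e_0),$$
*with independent uniform signs. Then $\mathcal T$ is $\gamma$-Lipschitz, $Q^*=0$, and $\mathcal E(\beta)=s^2+w^2$, where $w\ge0$ and $s$ are the unique solutions of*
$$w^2=q^2\rho(w)^2+(1-q^2)V,\qquad(1-q\lambda)s=(1-q)B+q\sqrt{1-\lambda^2}\,\alpha H(w).\tag{13}$$

*Proof.* The linear form $(s,a)\mapsto\lambda s+\sqrt{1-\lambda^2}\,a$ has norm one, which gives the Lipschitz bound. Write $Q_k=(s_k,y_k)$ and $w_k=\|y_k\|$. Since $e_0$ is orthogonal to the range of $S$,
$$w_{k+1}^2=q^2\rho(w_k)^2+(1-q^2)V,\qquad s_{k+1}=q\lambda s_k+q\sqrt{1-\lambda^2}\,\alpha H(w_k)+(1-q)B.$$
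Both recursions are deterministic. The map $w_k\mapsto w_{k+1}$ is a $q$-contraction because $\rho$ is 1-Lipschitz. So $w_k\to w$, and then $s_k\to s$. ∎

**Upper bound in (a).** Solving the quadratic in Proposition 3.1 gives
$$r-B=\frac{\sqrt{B^2+(1+q)^2V}-B}{1+q}\le\min\Big\{\sqrt V,\ \frac{(1+q)V}{2B}\Big\}.$$
Rearranging the same quadratic gives
$$r^2-V-B^2=\frac{2q}{1+q}B(r-B)\le\min\{2qB\sqrt V,\ qV\}.$$
Together with (12), this proves $\mathcal E(\beta)\le V+B^2+2\Phi$.

**Lower bound in (a).** We may assume $L<\infty$, because $\mathcal R_L$ is nondecreasing in $L$ and $\Phi$ is constant for large $L$. Put
$$z=\frac{\Phi}{10B},\qquad m=B+z,\qquad f=B+\frac zq,\qquad\Gamma=f^2-m^2,\qquad\lambda=\frac mf.$$
Since $Bz\le qV/10$ and $z\le q\sqrt V/10$,
$$\frac{\Gamma}{1-q^2}=\frac{2Bz}{q(1+q)}+\frac{z^2}{q^2}\le0.21V.$$
Define $w>0$ by
$$w^2=V-\frac{q^2\Gamma}{1-q^2}=V-\frac{2q}{1+q}Bz-z^2\ \ge\ 0.89V.$$
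Apply Lemma A.4 with
$$\alpha=\frac{\sqrt\Gamma}{w}<1,\qquad\rho(r)=\sqrt{1-\alpha^2}\,r,\qquad\ell=\frac{\sqrt{1-\lambda^2}\,\alpha}{\kappa}.$$
Here $N$ is 1-Lipschitz and $g$ is linear, so the curvature of $\mathcal T$ is at most $\gamma\sqrt{1-\lambda^2}\,\alpha/\ell=L$. Since $\alpha^2w^2=\Gamma$, our $w$ solves the first equation in (13).

For the second equation, note that $\sqrt{1-\lambda^2}\,\alpha w=\Gamma/f$. Since $m=qf+(1-q)B$, we also have $(1-q\lambda)m=(1-q)B+q\Gamma/f$. Using $H(w)\ge w-\ell/2$, then $\Gamma/f\le2(1-q)z/q$ and (7), we get
$$m-s\le\frac{q\sqrt{1-\lambda^2}\,\alpha\ell}{2(1-q)}=\frac{q\,\Gamma^2}{2\kappa(1-q)f^2w^2}\le\frac{2z^2V}{Kw^2}\le\frac{2z^2}{0.89K}.$$
Since $z\le K/10$ and $z^2\le BK/100$, it follows that
$$2m(m-s)\le\frac{4Bz}{0.89}\Big(\frac zK+\frac{z^2}{BK}\Big)\le\frac{Bz}2.$$
Therefore
$$\mathcal E(\beta)=s^2+w^2\ge m^2+w^2-2m(m-s)\ge V+B^2+\frac{2Bz}{1+q}-\frac{Bz}{2}\ge V+B^2+\frac\Phi{20}.$$

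**Upper bound in (b).** For $\beta\le1$, we have $q\in[\gamma/2,\gamma]$, and $V$ and $K$ are bounded above and away from zero. In both halves of (b), implied constants depend only on $\gamma,\sigma,L$.

Extend the i.i.d. noise to negative times. Start the recursion for $Y$ in (10) from $0$ at time $-j$, and evaluate it at time $0$. The results for $j$ and $j+1$ differ by at most $q^j\|\xi_0\|_2$ in $\|\cdot\|_2$, so they converge to a limit $Y(t)$. This curve starts at $0$ and is $\sqrt V$-Lipschitz. The variable $Y(t)$ has the law of $qG(Y(t))+t\xi_0$, with $\xi_0$ independent of $Y(t)$. Passing to the limit in (11), its mean $\mu(t)$ satisfies
$$\|\mu(t)-qA\mu(t)\|\le(1-q)Kt^2/2,\qquad\|\mu(t)\|\le Kt^2/2.\tag{14}$$

Write $Y=Y(1)$, $\mu=\mu(1)$, $z=\|\mu\|$ and $\Lambda=V-\|Y\|_2^2\ge0$. By (8),
$$\mathcal E(\beta)=V+\|x\|^2+2\langle x,\mu\rangle-\Lambda.\tag{15}$$
If $\Lambda\ge2Bz$, then $\mathcal E(\beta)\le V+B^2$ and we are done. Otherwise $z>0$, and Lemmas A.2 and A.3 give $z^3/(3K)\le\Lambda<2Bz$. Hence
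$$z=O(B^{1/2}),\qquad\Lambda=O(B^{3/2}).$$

*Step 1: the mean is almost an eigenvector of $A^*$.* Let $\Delta=\|Y\|_2^2-\|G(Y)\|_2^2$ and $\zeta=A^*\mu-q\mu$. Stationarity gives $\mathbb EG(Y)=\mu/q$ and
$$\|Y\|_2^2\le q^2\big(\|Y\|_2^2-\Delta\big)+(1-q^2)V,$$
so $q^2\Delta\le\Lambda$. For a deterministic $v$, expand the inequality $\|G(Y)-G(v)\|_2^2\le\|Y-v\|_2^2$. Dropping $\|G(v)\|^2$ and using $\|G(v)-Av\|\le\kappa\|v\|^2/2$ yields
$$-\frac2q\langle\zeta,v\rangle\le\Delta+\Big(1+\frac{\kappa z}q\Big)\|v\|^2.$$
Taking $v=-\zeta/(q+\kappa z)$ gives $\|\zeta\|^2\le(1+\kappa z/q)\Lambda$. Thus $\|\zeta\|=O(B^{3/4})$.

*Step 2: alignment with the guide.* By (10), $x=qAx+\delta+O(B^2)$. Take the inner product with $\mu$ and substitute $A^*\mu=q\mu+\zeta$. This gives $(1-q^2)\langle x,\mu\rangle\le(1-q)Bz+O(B^{7/4})$, that is,
$$\langle x,\mu\rangle\le\frac{Bz}{1+q}+O(B^{7/4}).$$

*Step 3: the saving.* Let $\varphi(t)=\langle\mu/z,\mu(t)\rangle$. The same substitution in (14) gives
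$$\varphi(t)\le\frac{K(1+\eta)}{1+q}\cdot\frac{t^2}2,\qquad\eta=\frac{q\|\zeta\|}{(1-q)z}.$$
Apply Lemma A.2 and the last claim of Lemma A.3 with this new constant in place of $K$. Since $1/(1+\eta)\ge1-\eta$ and $z^3\eta=O(B^{7/4})$,
$$\Lambda\ge\frac{(1+q)z^3}{3K}-O(B^{7/4}).$$

Inserting Steps 2 and 3 into (15), we obtain
$$\mathcal E(\beta)\le V+\frac{2Bz}{1+q}-\frac{(1+q)z^3}{3K}+O(B^{7/4}).\tag{16}$$
The sum of the two middle terms is largest at $z_*=\sqrt{2BK}/(1+q)$, where it equals $\frac{4\sqrt2}{3(1+q)^2}B^{3/2}K^{1/2}$.

**Lower bound in (b).** Apply Lemma A.4 with
$$\lambda=q,\qquad\alpha=\frac{z_*\sqrt{1-q^2}}{q\sqrt V},\qquad\ell=\frac{\alpha\sqrt{1-q^2}+6\alpha^2}{\kappa},\qquad\rho'(r)=\sqrt{1-\alpha^2H'(r)^2}.$$
Both $\alpha$ and $\ell$ are $O(B^{1/2})$. We take $B_0$ small enough that $\alpha\le\frac12$ and $\ell^2\le(1-q^2)V$.

*Admissibility.* Put $\omega(r)=\rho(r)/r=\int_0^1\rho'(ur)\,du$ and $\chi=\rho'-\omega$. Let $\Pi_y$ be the orthogonal projection onto the span of $y$. Then
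$$g'(y)=\omega(\|y\|)I+\chi(\|y\|)\Pi_y,\qquad g'(0)=I.$$
The derivative $N'(y)$ sends the radial unit vector to a unit vector, since $\alpha^2H'^2+\rho'^2=1$. It sends each $v\perp y$ to $(0,\omega v)$, which is orthogonal to that image, and $0<\omega\le1$. So $N$ is 1-Lipschitz.

The function $\rho'$ is $M$-Lipschitz with $M=2\alpha^2/\ell$. Hence $\omega$ is $M/2$-Lipschitz, $\chi$ is $3M/2$-Lipschitz, and $|\chi(r)|\le Mr/2$. Also,
$$\|\Pi_y-\Pi_{\tilde y}\|\le\frac{2\|y-\tilde y\|}{\min\{\|y\|,\|\tilde y\|\}}.$$
So $g'$ is Lipschitz with constant $M/2+3M/2+M=6\alpha^2/\ell$. The curvature of $\mathcal T$ is therefore at most $\gamma(\alpha\sqrt{1-q^2}+6\alpha^2)/\ell=L$.

*Error.* By (13), $(1-q^2)V\le w^2\le V$, so $w\ge\ell$. Since $\int_0^wH'^2=w-2\ell/3$,
$$\rho(w)=w-\frac{\alpha^2}2\Big(w-\frac{2\ell}3\Big)+O(\alpha^4).$$
Using $q^2\alpha^2/(1-q^2)=z_*^2/V$, the equations (13) become
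$$w^2=V-\frac{z_*^2}{V}\,w\Big(w-\frac{2\ell}3\Big)+O(B^2),\qquad s=\frac B{1+q}+\frac{z_*}{\sqrt V}\Big(w-\frac\ell2\Big).$$
In particular $w=\sqrt V+O(B)$. By (7), $\ell=(1+q)z_*\sqrt V/K+O(B)$. Therefore
$$s^2+w^2=V+\frac{2Bz_*}{1+q}-\frac{z_*^2w\ell}{3V}+O(B^2)=V+\frac{2Bz_*}{1+q}-\frac{(1+q)z_*^3}{3K}+O(B^2).$$
This matches the maximum in (16) and proves (b). Expanding $q,V,B,K$ at $\beta=0$ gives (4). ∎

### A.4 Proof of Corollary 4.3

Let $u=B/D$. Theorem 4.2(a) and (6) give $\mathcal R_L(\beta)\ge V_0-2uV_0+u^2D^2$. So only weights with $u\le2V_0/D^2$ can improve on $V_0$. On this set, $\beta$ and $B$ tend to zero uniformly as $D\to\infty$. Theorem 4.2(b) then gives, uniformly on the set,
$$V_0-\mathcal R_L(\beta)=(1+o(1))\,a\beta-(1+o(1))\,c(\beta D)^{3/2},$$
where
$$a=\frac{2\sigma^2}{(1-\gamma^2)^2},\qquad c=\frac{4\sigma\sqrt{2L}}{3(1-\gamma^2)^{5/2}}.$$
The function $a\beta-c(\beta D)^{3/2}$ is maximized at
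$$\beta=\frac{4a^2}{9c^2D^3}=\frac{(1-\gamma^2)\sigma^2}{2LD^3},$$
which lies in the set for large $D$. The maximum is $4a^3/(27c^2D^3)=\sigma^4/(3(1-\gamma^2)LD^3)$. Multiplying $a$ and $c$ by $1+o(1)$ changes it by a factor $1+o(1)$. ∎

### A.5 Proof of Theorem 4.4

We use $P$, $x$ and $Y_k(t)$ from Section A.2. Implied constants depend only on $\gamma,\sigma,D,\tau$.

**Small weights.** Since $b,b'\le\beta$, we have $\|P(y)-y\|\le\beta\|y-Q_c\|$. Hence $\|x\|\le\gamma\|x\|+\beta D$, so $\|x\|=O(\beta)$.

Let $R(v)=\mathcal T(Q^*+v)-Q^*-\mathcal T'(Q^*)v$. We have $\|R(v)\|\le2\|v\|$ everywhere, and $\|R(v)\|=o(\|v\|)$ at zero. So for each $\epsilon>0$ there is $C_\epsilon$ with $\|R(v)\|\le\epsilon\|v\|+C_\epsilon\|v\|^2$ for all $v$. Consequently,
$$\Omega(r):=\sup_{\|Z\|_2\le r}\mathbb E\|R(Z)\|=o(r)\qquad(r\to0).$$

Fix $\eta>0$, and then fix $t\in(0,1]$ with $\Omega(2t\sqrt{V_0})\le(1-\gamma)\eta t/2$. Put $X_k=x+Y_k(t)$. By Lemma A.1, $\|X_k\|_2\le2t\sqrt{V_0}$ for all $k$ once $\beta$ is small. Replacing $P$ by the identity changes the mean of one update by $O(\beta)$, and $\|\mathcal T'(Q^*)\|\le\gamma$. Thus
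$$\|\mathbb EX_{k+1}\|\le\gamma\|\mathbb EX_k\|+(1-\gamma)\eta t/2+O(\beta).$$
Since $X_0=x$, we get $\|\mathbb EY_k(t)\|\le\eta t/2+O(\beta)\le\eta t$ for all $k$ once $\beta$ is small.

Write $\mathbb EY_k(1)=zn$ with $z\ge0$ and $\|n\|=1$, and let $\varphi=\langle n,\mathbb EY_k(\cdot)\rangle$. The Cauchy–Schwarz inequality on $[0,t]$ gives
$$J(\varphi)\ge\frac{(tz-\varphi(t))^2}{t}\ge t(z-\eta)_+^2.$$
By Lemma A.2,
$$\|x+Y_k(1)\|_2^2\le V_b+\|x\|^2+2\|x\|z-t(z-\eta)_+^2\le V_b+2\eta\|x\|+(1+1/t)\|x\|^2.$$
Since $\|x\|=O(\beta)$ and $\eta$ is arbitrary, (8) gives $\mathcal E(\beta)\le V_b+o(\beta)$. None of these choices depends on the noise. As $b$ is a fixed positive multiple of $\beta$, it follows that $\mathcal E(\beta)<V_0$ for all small $\beta>0$.

**Large weights.** Let $d=Q^*-Q_c$ and $u_k=\mathcal TQ_k+\varepsilon_k-Q_c$, so that $Q_{k+1}-Q_c=p(u_k)$. From
$$\|Q_{k+1}-Q_c\|_2\le\frac{\gamma\|Q_k-Q_c\|_2+2D+\sigma}{1+b},$$
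we get $\|Q_k-Q_c\|_2=O(1/\beta)$ for all large $k$. For such $k$,
$$\langle d,\mathbb Eu_k\rangle=D^2+\langle d,\mathcal TQ_c-\mathcal TQ^*\rangle+O(1/\beta)\ge(1-\gamma)D^2-O(1/\beta).$$
We also have $\langle d,p(u)\rangle\ge\langle d,u\rangle/(1+b')$. For (2) this is an equality. For (5) it follows from $d\ge0$ and the pointwise inequality $p(u)\ge u/(1+b')$, which holds because $b\le b'$. Expanding $\|Q_{k+1}-Q^*\|_2^2=\|p(u_k)-d\|_2^2$ now gives
$$\mathcal E(\beta)\le D^2-\frac{2(1-\gamma)D^2}{1+b'}+O(\beta^{-2}),$$
which is below $D^2$ for all large $\beta$.

To beat both $V_0$ and $D^2$, take a small weight if $V_0\le D^2$ and a large weight otherwise. ∎
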